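# Minimax testing for additivity on scattered designs with rough main effects

Claude

*Autonomous unpublished manuscript*

**Abstract** We study tests of additivity in $d$-variate Gaussian regression with known noise level. The interaction lies in a Besov ball $B^s_{p,q}$, $s>\max(d/p,d/4)$, and is separated from zero in $L^2$. Abramovich, De Feis and Sapatinas (2009) gave the minimax rate $n^{-\gamma_1}$ for data on a full lattice. We allow design points drawn from any density bounded away from zero and infinity, and main effects with arbitrary Hölder exponents in $(0,1]$. Error probabilities are computed given the design. We show that the minimax exponent is the smallest of four explicit expressions, each of which occurs. The bounds match up to constants if $p\ge2$ or if the two roughest main effects are equally smooth, and up to a factor $\ln^3n$ in all cases. The lattice rate persists if and only if every Hölder exponent is at least $\gamma_1$. Given an upper bound on $s$, adaptation to the Besov parameters multiplies our upper bound by at most $(\ln\ln n)^{1/4}$.

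**Keywords** Additive models · Besov spaces · Minimax testing · Moment matching · Scattered design

## 1 Introduction

Suppose that we observe

$$y_i=f(\mathbf x_i)+\sigma\varepsilon_i,\qquad \mathbf x_i=(x_{1i},\dots,x_{di})\in[0,1]^d,\quad i=1,\dots,n, \tag{1}$$

where $d\ge2$, $\sigma>0$ is known and the $\varepsilon_i$ are independent standard normal variables. Write

$$f=g+f_0,\qquad g(\mathbf x)=\mu+\sum_{l=1}^d f_l(x_l), \tag{2}$$

where $f_0$ is an *interaction*, that is, a function orthogonal in $L^2([0,1]^d)$ to all additive functions. The hypothesis of additivity is $f_0\equiv0$.

Early nonparametric tests of this hypothesis are due to Barry (1993) and Eubank et al. (1995). Härdle et al. (2001) gave rate-optimal tests for single second-order interactions. Abramovich et al. (2009) treated all interactions at once. Building on Ingster (1993) and Spokoiny (1996), they obtained for $f_0\in B^s_{p,q}(M)$ the minimax rate

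$$n^{-\gamma_1},\qquad \gamma_1=\frac{2s''}{4s''+d},\qquad s''=s-\frac d{2\min(p,2)}+\frac d4. \tag{3}$$

For a uniform random design, Ingster and Sapatinas (2009) and Comminges and Dalalyan (2013) derived sharp asymptotics over ellipsoids, the latter for composite null hypotheses. Cho and Liu (2026) test individual effects in tensor product Sobolev spaces of order at least two. These three papers work with Hilbertian smoothness classes and average the errors over the design.

The tests of Abramovich et al. (2009) require a full lattice, on which contrasts remove the main effects exactly. Designs without shared coordinates have no such contrasts, as De Boi and Van Soom (2026) have recently stressed. Indeed, if the $x_{1i}$ are distinct, an unrestricted $f_1$ interpolates any response function and testing is impossible. The main effects must therefore have some regularity. We ask how much is needed for (3), and what the rate is when they have less.

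We answer both questions for designs drawn from a density bounded away from zero and infinity, keeping the fixed-design criterion of model (1). Let $\beta_1\le\beta_2$ be the two smallest Hölder exponents of the main effects. Then (3) is the minimax rate exactly when $\beta_1\ge\gamma_1$. For $p\ge2$ the minimax rate is $n^{-\gamma}$ with

$$\gamma=\min\Big\{\gamma_1,\ \frac{2\beta_1\gamma_1}{\beta_1+\gamma_1},\ \frac{2\beta_1\beta_2}{\beta_1+\beta_2}\Big\}. \tag{4}$$

For $p<2$ the middle term is replaced by two new exponents, because a rough main effect can imitate the low moments of a sparse interaction. In these two regimes our bounds differ by a factor $\ln^3n$. The lattice rate with unrestricted main effects follows from the same arguments.

Several tools come from earlier work. Differencing only the closest pairs of observations is used by Robins et al. (2008), Shen et al. (2020) and Gao and Han (2020). Polynomial statistics for even norms, and moment matching by duality, go back to Lepski et al. (1999); Kania et al. (2025) apply them to imprecise null hypotheses. Alternating closed paths are classical in approximation by sums of univariate functions (Diliberto and Straus 1951). Here we must control the bias due to the main effects in both $L^2$ and $L^4$, and match mixed moments across all scales of the spacings at once.

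Section 2 states the minimax theorem and introduces the approximation tools. Section 3 constructs the tests, Sect. 4 illustrates the four regimes, and Sect. 5 lists what is left open. The proofs are in the Appendix.

## 2 Formulations and definitions

### 2.1 Nonparametric hypothesis testing

Let $B^s_{p,q}(M)$ be the ball of radius $M>0$ in the Besov space on $[0,1]^d$ defined by moduli of smoothness. No periodicity is required. As in Abramovich et al. (2009), the parameter $\theta=(s,p,q,M)$ satisfies

$$1\le p,q\le\infty,\qquad s>\max(d/p,\,d/4), \tag{5}$$

and we use continuous representatives. Let $\mathcal F(\rho)$ be the set of interactions $f_0\in B^s_{p,q}(M)$ with $\|f_0\|_2\ge\rho$. Given $L>0$ and $0<\beta_1\le\dots\le\beta_d\le1$, let $\mathcal G$ consist of the functions $g$ in (2) with $\mu\in\mathbb R$ and

$$|f_l(u)-f_l(v)|\le L|u-v|^{\beta_l},\qquad u,v\in[0,1],\quad l=1,\dots,d. \tag{6}$$

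The ordering of the exponents only labels the covariates. For a design $X=(\mathbf x_1,\dots,\mathbf x_n)$ and a possibly randomized test $\phi$, put

$$e_0(\phi)=\sup_{g\in\mathcal G}\mathbb E_g\phi,\qquad e_1(\phi,\rho)=\sup_{g\in\mathcal G,\ f_0\in\mathcal F(\rho)}\mathbb E_{g+f_0}(1-\phi),$$

where $X$ is held fixed. The minimax risk is $\mathcal R(X,\rho)=\inf_\phi\{e_0(\phi)+e_1(\phi,\rho)\}$.

We call the design *scattered* if its points are drawn independently from a density $p_X$ with $0<c_0\le p_X\le C_0<\infty$. The density need not be smooth or known, but $c_0$ is known.

**Definition 1** A sequence $\rho_n$ is *attainable* if for every $\alpha>0$ there is a constant $c$ such that $\mathbb P\{\mathcal R(X,c\rho_n)\le\alpha\}\to1$. It is the *minimax rate* if, in addition, $\mathcal R(X,c_n\rho_n)\to1$ in probability for every positive sequence $c_n\to0$.

Set

$$S=\frac sd,\qquad \tau=\Big(\frac1p-\frac12\Big)_+,\qquad b=\frac{2\beta_1}{2\beta_1+1},$$

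and define

$$\begin{aligned}\gamma_1&=\frac{2S-\tau}{4S-2\tau+1},&\qquad \gamma_2&=\frac{4b(S-\tau)}{4S-6\tau+b(1+4\tau)},\\ \gamma_3&=\frac{b(4S-2b\tau)}{4S-2b\tau+b},&\gamma_4&=\frac{2\beta_1\beta_2}{\beta_1+\beta_2}.\end{aligned}$$

The first of these is the exponent in (3). From now on,

$$\gamma=\min(\gamma_1,\gamma_2,\gamma_3,\gamma_4),\qquad \rho_n=n^{-\gamma}. \tag{7}$$

**Theorem 1** *Assume (5) and (6), and let the design be scattered.*

1. *The rate $\rho_n$ in (7) is attainable.*
2. *If $p\ge2$, or $\gamma=\gamma_1$, or $\gamma=\gamma_4$, then $\rho_n$ is the minimax rate.*
3. *In all cases, $\mathcal R(X,\rho_n/\ln^3n)\to1$ in probability.*

**Corollary 1** *Under the assumptions of Theorem 1, (3) is the minimax rate if $\beta_1\ge\gamma_1$. If $\beta_1<\gamma_1$, then $\gamma<\gamma_1$, so that a power of $n$ is lost. If $\beta_1=\beta_2$, the minimax rate is $n^{-\min(\gamma_1,\beta_1)}$ for every $p$. If $p\ge2$, then $\gamma$ is given by (4).*

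### 2.2 Multivariate piecewise polynomials

Fix an integer $r>s$. Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into $N_j=2^{jd}$ dyadic cubes. Let $V_j$ be the space of functions that are polynomials of degree less than $r$ in each variable on each cube, and $P_j$ the orthogonal projection onto it. The $P_j$ are uniformly bounded on every $L^k$ and map additive functions to additive functions. Hence they map interactions into $V_j^0$, the space of interactions in $V_j$.

We use the orthonormal basis of $V_j$ formed by tensor Legendre polynomials on the cubes. If $v\in V_j$ has coefficient vector $\mathbf c$, scaling gives

$$\|v\|_k\asymp N_j^{1/2-1/k}|\mathbf c|_k, \tag{8}$$

where $|\cdot|_k$ is the $\ell^k$-norm. Define

$$E_j(f_0)=\Big(N_j^{-1}\sum_{Q\in\mathcal Q_j}\sup_Q|f_0-P_jf_0|^2\Big)^{1/2}\ \ge\ \|f_0-P_jf_0\|_2 .$$

For $f_0\in B^s_{p,q}(M)$,

$$\|f_0-P_jf_0\|_p\le CN_j^{-S},\qquad E_j(f_0)\le CN_j^{-(S-\tau)}. \tag{9}$$

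The first inequality is the standard Jackson estimate (DeVore and Popov 1988). For the second, expand $f_0-P_jf_0=\sum_{i\ge j}(P_{i+1}-P_i)f_0$. By equivalence of norms on polynomials, the vector of suprema over the cubes of $\mathcal Q_j$ has $\ell^p$-norm at most $C\sum_{i\ge j}N_i^{1/p-S}\le CN_j^{1/p-S}$. Comparing the $\ell^p$- and $\ell^2$-norms gives the claim.

### 2.3 Recovering the interaction from discrete data

The next definition replaces the discrete wavelet transform. Its parameter $m$ is an effective sample size: about $m$ pairs of scattered points have first coordinates within $m/n^2$ of each other. Let $J=J(m)$ be the largest integer with $N_J\le m/\ln^4n$, and put

$$\eta_2(m)=\Big(\frac m{n^2}\Big)^{\beta_1}+m^{-\beta_2}+\frac{\ln n}{\sqrt m},\qquad \eta_4(m)=\Big(\frac m{n^2}\Big)^{\beta_1}+m^{-\beta_2}\ln^4n .$$

A map defined on $\mathbb R^n$ acts on a function through its values at the design points.

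**Definition 2** A design is *admissible* with constant $C_*$ if for every $m\in[n^{\min(1,2b)},n]$ there is a linear map $A_m:\mathbb R^n\to V^0_{J}$ such that

- (A1) $\|A_my\|_2\le C_*m^{-1/2}|y|_2$ for all $y\in\mathbb R^n$;
- (A2) $\|A_mg\|_k\le C_*\eta_k(m)$ for all $g\in\mathcal G$ and $k=2,4$;
- (A3) $\|A_mf_0-f_0\|_2\le C_*E_{J}(f_0)$ for all continuous interactions $f_0$.

**Proposition 1** *There is a constant $C_*=C_*(d,r,L,\beta_2,c_0)$ with which a scattered design is admissible with probability tending to one. For large $n$, the full equispaced lattice is admissible with a constant depending only on $d$ and $r$, and with $A_mg=0$ for every additive $g$.*

## 3 Main results

### 3.1 A non-adaptive test for additivity

Fix an admissible design and its maps $A_m$. For a level $j$, an order $k\in\{2,4\}$ and $t\ge1$, set

$$\Gamma=N_j^{1/2-1/k}(tN_j)^{1/(2k)},\qquad R=\max\{\Gamma n^{-1/2},\ (\Gamma/n)^b\},\qquad m=(\Gamma/R)^2. \tag{10}$$

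Thus $m=\min(n,\Gamma^{2-2b}n^{2b})$. It lies in the range of Definition 2 and satisfies $(m/n^2)^{\beta_1}\le R$.

Let $\epsilon=C_*\sigma m^{-1/2}$. By (A1), the coefficient vector of $P_jA_my$ is Gaussian with a known covariance matrix bounded by $\epsilon^2I$. Add an independent centred Gaussian vector so that the covariance becomes $\epsilon^2I$, divide by $\epsilon$, and call the result $Z$. With the Hermite polynomials $H_2(z)=z^2-1$ and $H_4(z)=z^4-6z^2+3$, define

$$T=\epsilon N_j^{1/2-1/k}\Big(\sum_iH_k(Z_i)\Big)_+^{1/k},\qquad \phi_k(j,t)=\mathbf 1\{T>C_1(R+\eta_k(m))\}.$$

Here $C_1$ is a sufficiently large constant depending only on $C_*,\sigma,d,r$. The statistic $T$ estimates $\|P_jf_0\|_k$.

We combine one quadratic test with quartic tests at the same and finer levels. With $j_n=\lceil(2/d)\log_2n\rceil$, let

$$\phi(j_0,t)=\max\Big\{\phi_2(j_0,t),\ \max_{j_0\le j\le j_n}\phi_4(j,\,t+j-j_0)\Big\}.$$

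For $\alpha\in(0,1)$, put

$$\nu=\min\{2-4\gamma,\ 4-4\gamma/b\},\qquad j_\theta=\lfloor(\nu/d)\log_2n\rfloor,\qquad \phi_n^*=\phi(j_\theta,\ln(3/\alpha)). \tag{11}$$

Lemma 1 in the Appendix shows that $0<\nu<2$.

**Theorem 2** *Assume (5) and (6), and fix $C_*$ and $\alpha\in(0,1)$. There is a constant $c$ such that, for all large $n$ and every design admissible with constant $C_*$,*

$$e_0(\phi_n^*)\le\alpha,\qquad e_1(\phi_n^*,c\rho_n)\le\alpha .$$

*Remark 1* The randomization can be removed. Replacing $\phi$ by $\mathbf 1\{\mathbb E(\phi\mid y)>1/2\}$ at most doubles each error probability.

### 3.2 An adaptive test for additivity

Once $r$ is fixed, the test

$$\phi_n^a=\max_{\sqrt{\ln n}\le j_0\le j_n}\phi(j_0,\,2\ln\ln n)$$

does not depend on $\theta$. It does use $L,\beta_1,\beta_2$, which are part of the null hypothesis.

**Theorem 3** *Assume (6) and fix $C_*$. Uniformly over designs admissible with constant $C_*$, we have $e_0(\phi_n^a)\to0$, and for every $\theta$ satisfying (5) with $s<r$ there is a constant $c$ such that*

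$$e_1\big(\phi_n^a,\ c\rho_n(\ln\ln n)^{1/4}\big)\to0.$$

*If $\beta_1\ge\gamma_1$, the power $1/4$ may be replaced by $s'/(4s''+d)$, where $s'=s-d\tau$.*

*Remark 2* The proofs of Theorems 2 and 3 use $\mathcal G$ only through (A2). On the lattice we may therefore allow all additive functions and tune the tests with $\beta_1=\beta_2=1$. Moreover, the lower bound $n^{-\gamma_1}$ is proved below for every design. This recovers the rates in Theorems 1–3 of Abramovich et al. (2009).

We do not use their wavelet identity (10). It assigns to a main effect the isotropic tensor wavelets with a single mother factor, but at levels $j\ge1$ these have non-constant scaling factors in the other variables.

## 4 Numerical illustration

Each exponent in (7) is the strict minimum for some parameters. For $p=1$ and $s=2d$, the formulas give the following values, with the minimum in bold.

| $(\beta_1,\beta_2)$ | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | $\gamma_4$ |
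|---|---|---|---|---|
| $(1,\,1)$ | **0.4375** | 0.5714 | 0.6111 | 1 |
| $(3/7,\,1)$ | 0.4375 | **0.4337** | 0.4349 | 0.6 |
| $(1/4,\,1)$ | 0.4375 | 0.3333 | **0.3194** | 0.4 |
| $(1/4,\,1/4)$ | 0.4375 | 0.3333 | 0.3194 | **0.25** |

In the first row, both statistics at level $j_\theta$ use $m=n$. In the second, the quadratic statistic uses only a vanishing fraction of the sample, while the quartic one still uses $m=n$. In the third, both use vanishing fractions. In the fourth, the two rough main effects reproduce exactly, at the design points, every interaction of supremum norm $o(\rho_n)$.

## 5 Concluding remarks

We have determined the minimax exponent for testing additivity on scattered designs throughout the range (5)–(6). We do not know the exact logarithmic factor when $p<2$ and $\gamma<\min(\gamma_1,\gamma_4)$, and we have not proved that the iterated logarithms in Theorem 3 are necessary.

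The upper bounds remain valid when errors are averaged over the design. The lower bounds are claimed only for the criterion of Sect. 2.1. Finally, for unknown $p_X$ the maps $A_m$ are obtained by a finite search over pairings of the design points, and we make no claim of computational efficiency.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Put

$$h(x)=\min\{1/2-x,\ b(1-x)\},\qquad \nu(u)=4h^{-1}(u)=\min\{2-4u,\ 4-4u/b\},$$

$$\Phi(u)=S\nu(u)+4\tau h(3\nu(u)/8)-(1+4\tau)u .$$

Thus $\nu=\nu(\gamma)$ in (11), and $\Gamma=n^x$ gives $R=n^{-h(x)}$ in (10). The first branch of $h$ attains the minimum exactly when $x\ge1/2-\beta_1$, that is, when $h(x)\le\beta_1$. Note also that (5) implies $S>3\tau/2$.

**Lemma 1** *The function $\Phi$ is strictly decreasing, with zero $\gamma_0=\min(\gamma_1,\gamma_2,\gamma_3)\in(0,h(0))$. In particular, $\Phi(\gamma)\ge0$ and $0<\nu<2$. If $\beta_1\ge\gamma_1$, then $\gamma_0=\gamma_1$. Otherwise $\beta_1<\gamma_0<\gamma_1$.*

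*Proof* For either branch of $h$, the map $x\mapsto Sx+4\tau h(3x/8)$ is strictly increasing. Hence $\Phi$ is the minimum of four decreasing affine functions, one for each choice of branches at $\nu(u)/4$ and $3\nu(u)/8$. The choices (first, first), (second, first) and (second, second) have zeros $\gamma_1$, $\gamma_2$ and $\gamma_3$.

When $\nu(u)\ge0$, the first branch at $\nu(u)/4$ forces the first branch at $3\nu(u)/8$. So the fourth choice is redundant on $[0,h(0)]$. Since $\Phi(0)=2S-\tau>0$ and $\Phi(h(0))=-h(0)<0$, the first assertion follows.

If $u\le\beta_1$ and $u<1/2$, the choice (first, first) applies. This gives $\Phi(\gamma_1)=0$ if $\beta_1\ge\gamma_1$, and $\Phi(\beta_1)>0$ otherwise. In the latter case $\nu(\gamma_1)<2-4\gamma_1$, so $\Phi(\gamma_1)<0$. □

Corollary 1 follows from Theorem 1 and Lemma 1, because $\gamma_4\ge\beta_1$, with equality when $\beta_1=\beta_2$. For $\tau=0$, direct substitution gives $\gamma_2=\gamma_3=2\beta_1\gamma_1/(\beta_1+\gamma_1)$.

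### Proof of Theorem 1

Part 1 follows from Proposition 1 and Theorem 2. For the lower bounds we construct two priors, depending on the design, which charge the respective hypotheses with probability tending to one. It suffices that the two mixtures of the laws of $y$ merge in total variation, which holds if their $\chi^2$-divergence tends to zero.

*Bumps.* Take a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_Q$ be the copy of $\prod_l\psi(x_l)$ rescaled to $Q\in\mathcal Q_j$, with unchanged height, and write $N=N_j$. Any $f_0=\sum_Qc_Q\psi_Q$ is an interaction. Its $r$th modulus of smoothness in $L^p$ at $u$ is at most $C\min\{1,(2^ju)^r\}N^{-1/p}|\mathbf c|_p$.

Suppose that on $N/2$ selected cubes the $c_Q$ are independent, equal to $\pm a$ with probability $\pi/2$ each and to zero otherwise. Let $c_Q=0$ on the other cubes. If $N\pi\to\infty$, then with probability tending to one

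$$\|f_0\|_{B^s_{p,q}}\le CN^Sa\pi^{1/p},\qquad \|f_0\|_2\ge ca\sqrt\pi. \tag{12}$$

*Spacings.* Let $\delta_i=\min_{i'\ne i}|x_{1i}-x_{1i'}|$ and $w_i=L\delta_i^{\beta_1}/2$. Any values with $|f_1(x_{1i})|\le w_i$ satisfy (6) on the design. They therefore extend to $[0,1]$ with the same Hölder constant (McShane 1934). For a scattered design,

$$\mathbb P(\delta_i\le u)\le2C_0nu. \tag{13}$$

**Step 1: $\gamma=\gamma_1$, or $p\ge2$ and $\gamma=\gamma_2<\gamma_1$.** Let $c_n\to0$, $m=n^{\gamma/\gamma_1}$ and $N\asymp m^{2-4\gamma_1}$. Take $\pi=1$ if $p\ge2$ and $\pi=N^{-1/2}$ otherwise, and define $a$ by $a\sqrt\pi=\sqrt{c_n}\,\rho_n$. Then

$$N^Sa\pi^{1/p}=\sqrt{c_n}\,m^{-\gamma_1}N^{S-\tau/2}\asymp\sqrt{c_n}.$$

By (12), $f_0\in\mathcal F(c_n\rho_n)$ with probability tending to one.

If $\gamma=\gamma_1$, let $I=\{1,\dots,n\}$. Here the design may be arbitrary. In the other case let $I=\{i:w_i<a\}$. Since $\gamma/\gamma_1=2-\gamma/\beta_1$ in that case, (13) gives $\mathbb E|I|\le Cn^2a^{1/\beta_1}=o(m)$. In both cases we may assume $|I|\le m$, and select $N/2$ cubes that each contain at most $2m/N$ points indexed by $I$.

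Under the null take $f=0$. Under the alternative take $f=f_0+f_1$, with $f_1(x_{1i})=-f_0(\mathbf x_i)$ for $i\notin I$ and $f_1(x_{1i})=0$ for $i\in I$. As $a^2m/N\asymp c_n/(\pi\sqrt N)\to0$,

$$1+\chi^2\le\Big[1+\pi^2\Big(\cosh\frac{2a^2m}{\sigma^2N}-1\Big)\Big]^{N/2}\le\exp(Cc_n^2)\to1 .$$

**Step 2: $\gamma=\gamma_4$.** Let $a=o(n^{-\gamma_4})$. We show that, with probability tending to one, every $v\in[-a,a]^n$ can be written as

$$v_i=f_1(x_{1i})+f_2(x_{2i}),\qquad i=1,\dots,n, \tag{14}$$

with $f_1,f_2$ satisfying (6).

Put $d_l(i,i')=L|x_{li}-x_{li'}|^{\beta_l}$. By the extension theorem it is enough to find numbers $u_i=f_1(x_{1i})$ such that, for all $i\ne i'$,

$$u_i-u_{i'}\le d_1(i,i'),\qquad u_i-u_{i'}\le d_2(i,i')+v_i-v_{i'} .$$

Regard the right-hand sides as weights of directed arcs of two types. If no closed walk has negative weight, shortest-path distances solve the system.

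Otherwise take a negative closed walk with the fewest arcs. It has no repeated vertex. Its arcs alternate in type, because each type satisfies the triangle inequality. So for some $k\ge1$ it has $2k$ distinct vertices, and the sum $U$ of its $k$ distances $d_1$ and $k$ distances $d_2$ is less than $2ka$. This last event does not involve $v$.

For a given sequence of $2k$ distinct indices, the joint density of the points is at most $C_0^{2k}$. Under the uniform law the $2k$ coordinate differences in $U$ are independent, since they involve different coordinates or disjoint pairs of points. Each has density at most one. Therefore

$$\mathbb P(U<2ka)\le e^{2k}\,\mathbb Ee^{-U/a}\le(eC_0)^{2k}\prod_{l=1}^2\Big(\int_{\mathbb R}e^{-L|u|^{\beta_l}/a}du\Big)^k=\big(Ca^{2/\gamma_4}\big)^k .$$

The union bound gives $\sum_{k\ge1}(Cn^2a^{2/\gamma_4})^k\to0$, which proves (14).

Now take $a=\sqrt{c_n}\,\rho_n$ and $f_0=a\prod_l\psi(x_l)$. For large $n$ this function is in $\mathcal F(c_n\rho_n)$, and by (14) it agrees on the design with a member of $\mathcal G$. Together with Step 1, this proves part 2.

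**Step 3: part 3.** It remains to treat $p<2$ with $\gamma=\gamma_0<\gamma_1$. By Lemma 1, $\Phi(\gamma)=0$ and $\gamma>\beta_1$, so that $\gamma=b(1-\nu/4)$. Set

$$\gamma'=h(3\nu/8),\qquad N\asymp n^\nu,\qquad \pi=n^{-4(\gamma-\gamma')},\qquad \bar a=n^{\gamma-2\gamma'},\qquad a=\frac{C_2\bar a}{\ln^3n}.$$

The slopes of $h$ give $n^{-\nu/2}\le\pi\le n^{-b\nu/2}$. Also $\bar a\sqrt\pi=\rho_n$ and $N^S\bar a\pi^{1/p}\asymp n^{\Phi(\gamma)}=1$. In particular $a\to0$. For a large constant $C_2$, (12) puts the random $f_0$ in $\mathcal F(\rho_n/\ln^3n)$ with probability tending to one.

Let $\Lambda_0=n\bar a^2/N$ and $\Lambda_1=n^2\bar a^{2/b}/N$. Substitution gives

$$N\pi^{2/b}\Lambda_1^2\asymp1 . \tag{15}$$

According as $\gamma'=b(1-3\nu/8)$ or $\gamma'=1/2-3\nu/8$, we also have

$$\Lambda_1\asymp1\qquad\text{or}\qquad N\pi^2\Lambda_0^4\asymp1. \tag{16}$$

In the second case $\Lambda_0\le C$, because $N\pi^2\ge c$.

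*Selection of cubes.* By (13), $\min_i\delta_i\ge n^{-3}$ with probability tending to one, and $\mathbb E[\delta_i^{-1}\mathbf 1\{\delta_i\ge n^{-3}\}]\le Cn\ln n$. We may thus assume that $\min_i\delta_i\ge n^{-3}$ and $\sum_i\delta_i^{-1}\le n^2\ln^2n$. Select $N/2$ cubes $Q$ with

$$\#\{i:\mathbf x_i\in Q\}\le\frac{4n}N,\qquad \sum_{\mathbf x_i\in Q}\delta_i^{-1}\le\frac{4n^2\ln^2n}N. \tag{17}$$

Let $I_Q=\{i:\mathbf x_i\in Q,\ w_i<a\}$ and $a_\ell=2^{-\ell}a$. For $i\in I_Q$, define $\ell(i)$ by $a_{\ell(i)}\le w_i<2a_{\ell(i)}$. Then $1\le\ell(i)\le\ell_n$ for an integer $\ell_n\asymp\ln n$.

*Moment matching.* Put $k_n=\lceil\ln n\rceil$, $\lambda=(5\ell_nk_n^2)^{-1}$ and $\mathcal U=\prod_{\ell=1}^{\ell_n}[-a_\ell,a_\ell]$. Call a monomial $u^{\mathbf e}=\prod_\ell u_\ell^{e_\ell}$ of degree $k$ *matched* if

$$k\text{ is even},\qquad 2\le k\le k_n,\qquad \pi a^k\le\prod_\ell(\lambda a_\ell)^{e_\ell}.$$

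Define a linear functional $\mathcal L$ on polynomials of degree at most $k_n$ by $\mathcal L(u^{\mathbf e})=\pi a^k$ for matched monomials and $\mathcal L(u^{\mathbf e})=0$ for all others.

Markov's inequality for polynomials states that $\sup_{\mathcal U}|\partial_\ell P|\le k_n^2a_\ell^{-1}\sup_{\mathcal U}|P|$. Iterating it, the coefficient of $u^{\mathbf e}$ in $P$ is at most $\sup_{\mathcal U}|P|\prod_\ell(k_n^2/a_\ell)^{e_\ell}/e_\ell!$ in absolute value. Hence

$$\|\mathcal L\|\le\exp(\ell_n\lambda k_n^2)-1<1/4 .$$

By the Hahn–Banach and Riesz theorems, $\mathcal L$ is represented by a signed measure $\vartheta_+-\vartheta_-$ on $\mathcal U$ of total variation less than $1/4$.

Let $F_0$ be $\vartheta_+$, completed to a probability measure by an atom at zero. Let $F_1$ be $\vartheta_-$ plus atoms of mass $\pi/2$ at $\pm(a,\dots,a)\notin\mathcal U$, completed in the same way. For large $n$, both have mass at least $1/2$ at zero.

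*The priors.* For the selected cubes draw independent vectors $u^Q$, from $F_0$ under the null and from $F_1$ under the alternative. Define $f=f_0+f_1$ as follows.

- If $u^Q\in\mathcal U$, set $c_Q=0$ and $f_1(x_{1i})=u^Q_{\ell(i)}\psi_Q(\mathbf x_i)$ for $i\in I_Q$.
- If $u^Q=\pm(a,\dots,a)$, set $c_Q=\pm a$ and $f_1(x_{1i})=-f_0(\mathbf x_i)$ for $\mathbf x_i\in Q$, $i\notin I_Q$.

All remaining values of $f_1$ on the design are zero. Then $|f_1(x_{1i})|\le w_i$ for every $i$, so $f_1$ extends to a member of $\mathcal G$. Under both priors, $f(\mathbf x_i)=u^Q_{\ell(i)}\psi_Q(\mathbf x_i)$ for $i\in I_Q$ with $Q$ selected, and $f(\mathbf x_i)=0$ otherwise.

*The divergence.* The mixtures are products over cubes. On each cube the null mixture has density at least half that of pure noise. Expanding the Gaussian kernel $\exp(\langle\cdot,\cdot\rangle/\sigma^2)$ and using $|\psi_Q|\le1$, we get

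$$\chi_Q^2\le2\sum_{k\ge1}\frac1{\sigma^{2k}k!}\sum_{i_1,\dots,i_k\in I_Q}\Big(\int u_{\ell(i_1)}\cdots u_{\ell(i_k)}\,d(F_1-F_0)\Big)^2 .$$

For $k>k_n$ the integral is at most $a^k$ in absolute value. For $k\le k_n$ it vanishes unless the monomial is of even degree and unmatched. In that case it equals $\pi a^k$, and for every $z\ge0$

$$1\le\Big(\pi\prod_{v=1}^k\frac a{\lambda a_{\ell(i_v)}}\Big)^z .$$

We use $z=0$ and $z=1/\beta_1$, noting that $2+1/\beta_1=2/b$. With maxima over the selected cubes, define

$$W_0=\frac{a^2}{\sigma^2}\max_Q|I_Q|,\qquad W_1=\frac{a^2}{\sigma^2}\max_Q\sum_{i\in I_Q}\Big(\frac a{\lambda a_{\ell(i)}}\Big)^{1/\beta_1}\ge W_0 .$$

We obtain

$$\sum_Q\chi_Q^2\le N\sum_{k=2,4,\dots}\frac{\min\{\pi^2W_0^k,\ \pi^{2/b}W_1^k\}}{k!}+N\sum_{k>k_n}\frac{W_0^k}{k!}. \tag{18}$$

Since $\lambda^{-1}\le C\ln^3n$ and $a_{\ell(i)}^{-1/\beta_1}\le C/\delta_i$, (17) gives $W_0\le C\Lambda_0/\ln^6n$ and $W_1\le C\Lambda_1/\ln^4n$. In both cases of (16), $W_0\to0$. The last term of (18) is therefore at most $CN/k_n!\to0$. The term $k=2$ tends to zero by (15).

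In the first case of (16), $W_1\to0$, and the terms with $k\ge4$ sum to at most $CN\pi^{2/b}W_1^2\to0$. In the second case they sum to at most $CN\pi^2W_0^4\to0$. Hence $1+\chi^2=\prod_Q(1+\chi^2_Q)\to1$, which proves part 3. □

### Proof of Proposition 1

*Pairs.* Retain each point $\mathbf x_i$ independently with probability $c_0/p_X(\mathbf x_i)$. The retained points are uniform and their number is binomial with mean $c_0n$. Thus, on an enlarged probability space, the design contains a homogeneous Poisson process of intensity $c_0n/2$ with probability tending to one. We work with this process. Admissibility is a property of the design alone, so the auxiliary randomness serves only to prove that suitable pairs exist.

Let $K$ be the power of two in $[n^2/m,2n^2/m)$, and $K_0$ the largest power of two not exceeding $m/\ln^4n$. Cut the cube into $K$ equal strips according to $x_1$. If strip $i$ contains exactly two points $\mathbf u_i,\mathbf u_i'$ of the process, call them paired and put $D_iv=v(\mathbf u_i)-v(\mathbf u_i')$. Otherwise put $D_i=0$. The $D_i$ are independent. The expected number of paired points is $\bar m=K\lambda^2e^{-\lambda}$ with $\lambda=c_0n/(2K)\le1/2$, so $\bar m\asymp m$.

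Let $\mathcal E$ be the orthogonal sum of $V_J^0$ and the spaces of centred step functions of $x_l$ with $K_0$ equal steps, $l=2,\dots,d$. Then $\dim\mathcal E\le CK_0$. Every $v\in\mathcal E$ integrates to zero over every strip. Since two paired points are independent and uniform on their strip,

$$\mathbb E\sum_iD_iv\,D_iw=\bar m\langle v,w\rangle,\qquad v\in\mathcal E,\ w\in L^2. \tag{19}$$

Define $B:\mathbb R^K\to\mathcal E$ by $\langle Bz,v\rangle=\bar m^{-1}\sum_iz_iD_iv$. Let $G$ be the restriction of $BD$ to $\mathcal E$, so that $\mathbb EG=I$.

Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $\mathcal E$ and $V_J^0$. Let $\mathcal B$ consist of the unit cube, the cubes of $\mathcal Q_J$, and the dyadic slabs of widths $2^{-J}$ and $1/K_0$ in all directions. Now $\Pi_0$ equals $P_J$, minus the $d$ projections onto the univariate functions in $V_J$, plus $d-1$ times the projection onto constants. Hence the kernels of both $\Pi_0$ and $\Pi$ are bounded in absolute value by

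$$C\sum_{Q\in\mathcal B}|Q|^{-1}\mathbf 1_Q(\mathbf x)\mathbf 1_Q(\mathbf x'). \tag{20}$$

It follows that both projections are uniformly bounded on every $L^k$, and that $\|v\|_\infty^2\le CK_0\|v\|_2^2$ on $\mathcal E$.

*Three events.* We claim that the following hold with probability $1-O(1/n)$.

- (E1) $\|G-I\|_{2\to2}\le1/\ln n$.
- (E2) Each $Q\in\mathcal B$ contains at most $2\bar m|Q|$ paired points.
- (E3) For each $l\ge2$, each power of two $K'\in[K_0,n]$ and each combination $w$ of the $K'$ Haar functions of $x_l$ with supports of length $1/K'$, we have $\|BDw\|_2\le C\sqrt{K'/m}\,\|w\|_\infty$.

For (E1) we use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). If independent positive semidefinite matrices of order $D_0$ have norms at most $R_0$ and their sum has mean $I$, then the sum deviates from $I$ by more than $u\in(0,1)$ with probability at most $2D_0\exp(-u^2/(3R_0))$. Here $R_0\le CK_0/m\le C/\ln^4n$, which gives the bound $Cn\exp(-c\ln^2n)$.

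Each count in (E2) is a sum of independent variables in $[0,2]$, with mean $\bar m|Q|\ge c\ln^4n$. The scalar Chernoff inequality and a union bound apply.

For (E3), by convexity it suffices to consider the $2^{K'}$ functions $w$ with values $\pm1$. Moreover $\|BDw\|_2\le2\max_v|U(w,v)|$, where

$$U(w,v)=\bar m^{-1}\sum_iD_iw\,D_iv$$

and $v$ runs over a $1/2$-net of the unit sphere of $\mathcal E$. There are at most $e^{CK'}$ pairs $(w,v)$. As $w\perp\mathcal E$, (19) shows that $U(w,v)$ has mean zero and variance at most $4/\bar m$.

Let $U^\circ$ be the same sum with independent random signs. For $x^2\ge32/\bar m$, symmetrization (van der Vaart and Wellner 1996, Lemma 2.3.7) gives

$$\mathbb P(\max|U|>x)\le4\,\mathbb P(\max|U^\circ|>x/4).$$

On (E1), the squared terms of each $U^\circ$ sum to at most $8/\bar m$. By Hoeffding's inequality, the right-hand side is at most $4\,\mathbb P(\text{(E1) fails})+8\exp(CK'-x^2\bar m/256)$. Take $x$ to be a large multiple of $\sqrt{K'/m}$ and sum over $l$ and $K'$. This proves the claim.

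The triple $(K,K_0,J)$ takes $O(\ln n)$ values. So (E1)–(E3) hold for all $m$ simultaneously with probability tending to one. On this event put

$$A_m=\Pi_0G^{-1}BD .$$

*Stability.* By (E1), and by (E2) together with (20),

$$\|Bz\|_2\le Cm^{-1/2}|z|_2,\qquad \|Bz\|_\infty\le C|z|_\infty. \tag{21}$$

The operator $(I-G)\Pi$ thus has norm at most $1/\ln n$ on $L^2$ and at most $C$ on $L^\infty$. By the Riesz–Thorin theorem its norm on $L^4$ tends to zero. The Neumann series shows that $G^{-1}$ has norm at most $2$ on $\mathcal E$ in both $L^2$ and $L^4$.

*Conditions (A1) and (A3).* Condition (A1) follows from (21), because the pairs are disjoint. Next, $A_m$ reproduces $P_Jf_0\in V^0_J$, and (E2) gives $|D(f_0-P_Jf_0)|_2^2\le CmE_J(f_0)^2$. This proves (A3).

*Condition (A2).* We have $|Df_1|_\infty\le L(m/n^2)^{\beta_1}$. For $l\ge2$, let $\bar f_l$ be the projection of $f_l$ onto step functions with $K_0$ steps. Then $A_m\bar f_l=0$ and $\|f_l-\bar f_l\|_\infty\le LK_0^{-\beta_2}$. With (21) and $L^4$-stability, this proves the case $k=4$.

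For $k=2$, expand $f_l-\bar f_l$ in Haar functions. The levels $K'\in[K_0,m]$ have supremum norms at most $LK'^{-\beta_2}$, and the remainder has supremum norm at most $Lm^{-\beta_2}$. By (E3) and (21),

$$\|A_mf_l\|_2\le Cm^{-1/2}\sum_{K'}K'^{\,1/2-\beta_2}+Cm^{-\beta_2}\le C\big(m^{-\beta_2}+m^{-1/2}\ln n\big).$$

*The lattice.* Since $2^J=o(n^{1/d})$, Riemann sums give $n^{-1}\sum_iv(\mathbf x_i)^2\ge\|v\|_2^2/2$ for all $v\in V_J$. Also each cube of $\mathcal Q_J$ contains at most $Cn/N_J$ points.

Let $H$ map a vector to its residual from the least squares additive fit. On a full lattice that fit is formed from marginal averages, so for $v\in V_J^0$ it is the restriction of an additive function $v'\in V_J$. Hence

$$|Hv|_2^2\ge n\|v-v'\|_2^2/2\ge n\|v\|_2^2/2 .$$

The map $A_my=\arg\min_{v\in V_J^0}|H(y-v)|_2$ therefore has norm at most $\sqrt{2/n}$. It annihilates additive functions and reproduces $V_J^0$. Conditions (A1)–(A3) follow. □

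### Proofs of Theorems 2 and 3

Both theorems rest on the following two lemmas.

**Lemma 2** *Let $Z\sim N(\zeta,I_N)$, $k\in\{2,4\}$ and $t\ge1$. With probability at least $1-e^{-t}-CN^{-1/4}$,*

$$\Big|\sum_iH_k(Z_i)-|\zeta|_k^k\Big|\le\tfrac12|\zeta|_k^k+C\sqrt{tN}.$$

*Proof* Write $Z=\zeta+\xi$ and use $H_k(\zeta_i+\xi_i)=\sum_{l=0}^k\binom kl\zeta_i^{k-l}H_l(\xi_i)$. The terms with $l=0$ sum to $|\zeta|_k^k$. By the Berry–Esseen theorem, $|\sum_iH_k(\xi_i)|\le\sqrt{2\,k!\,tN}$ except with probability $e^{-t}+CN^{-1/2}$.

The sum of the remaining terms is centred. Its standard deviation is $2|\zeta|_2$ for $k=2$, and at most $C(N^{1/4}|\zeta|_4+|\zeta|_4^3)$ for $k=4$. By Chebyshev's inequality, the sum is within $N^{1/8}$ standard deviations of zero except with probability $N^{-1/4}$. Young's inequality bounds this quantity by $\frac12|\zeta|_k^k+C\sqrt N$. □

**Lemma 3** *Let the design be admissible, $j_0\le j_n$ and $t\ge1$. For each $f=g+f_0$ with $g\in\mathcal G$ and $f_0\in\mathcal F(0)$, there is an event of probability at least $1-3e^{-t}-CN_{j_0}^{-1/4}$ on which the following hold.*

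1. *If $f_0=0$, then $\phi(j_0,t)=0$.*
2. *If $n$ is large, $t\le\ln n$, $2^{-d}n^\nu/t\le N_{j_0}\le n^\nu$ and $\phi(j_0,t)=0$, then*

$$\|f_0\|_2\le C\Big\{R_2+\big(N_{j_0}^{-S}R_4^{4\tau}\big)^{1/(1+4\tau)}\Big\}, \tag{22}$$

*where $R_k$ is the value of $R$ in (10) at $(j_0,k,t)$.*

*Proof* Apply Lemma 2 to every statistic in $\phi(j_0,t)$. The failure probabilities sum to at most $3e^{-t}+CN_{j_0}^{-1/4}$. By (8) and the identity $\epsilon\Gamma=C_*\sigma R$, on the remaining event each statistic satisfies

$$T\le C(\|P_jA_mf\|_k+R),\qquad \|P_jA_mf\|_k\le C(T+R).$$

The first inequality and (A2) prove part 1, provided $C_1$ is large. The second and (A2) show that acceptance implies

$$\|P_jA_mf_0\|_k\le C(R+\eta_k(m)) \tag{23}$$

for every statistic involved.

We next bound the bias terms under the assumptions of part 2. Every $\Gamma$ involved is at least $cn^{\nu/4}$. Hence $R_2\ge c\rho_n$, and every $m$ involved is at least $cn^\kappa$, where

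$$\kappa=\nu/2+2\gamma=\min(1,\ 2-\gamma/\beta_1).$$

From $\gamma\le\gamma_4\le\beta_2$ we get $\kappa\beta_2\ge\gamma$, so $m^{-\beta_2}\le C\rho_n$. Also $m^{-1/2}\ln n=R\ln n/\Gamma=o(R)$. For the quartic statistics $\Gamma\ge n^{3\nu/8-o(1)}$, so $R\ge n^c\rho_n$. Together with $(m/n^2)^{\beta_1}\le R$, these bounds give $\eta_k(m)\le CR$ throughout (23).

Furthermore $\kappa(S-\tau)>\gamma$. For $p\le2$ this holds because $S-\tau>1/2$ and $\kappa>2\gamma$. For $p>2$, the inequality $\Phi(\gamma)\ge0$ reads $S\nu\ge\gamma$, so $\kappa S\ge\gamma/2+2S\gamma>\gamma$. By (A3) and (9), for every $m$ involved,

$$\|A_mf_0-f_0\|_2\le n^{-c}\rho_n,\qquad \|f_0-P_{j_n}f_0\|_2\le n^{-c}\rho_n. \tag{24}$$

The quadratic test now yields $\|P_{j_0}f_0\|_2\le CR_2$.

For $j=j_0+i<j_n$ with $i\ge0$, let $\Delta_j=(P_{j+1}-P_j)f_0$. Multiplying $\Gamma$ by a factor greater than one multiplies $R$ by at most that factor. So (23) and (24), at levels $j$ and $j+1$, give $\Delta_j=u_j+v_j$ with

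$$\|u_j\|_4\le CR_4(1+i)^{1/8}2^{3di/8},\qquad \|v_j\|_2\le2n^{-c}\rho_n .$$

Pointwise, $|\Delta_j|\le\min(|\Delta_j|,|u_j|)+|v_j|$. By (9), $\|\Delta_j\|_{\min(p,2)}\le CN_j^{-S}$. Interpolating between $L^{\min(p,2)}$ and $L^4$ by Hölder's inequality, we obtain

$$\|\Delta_j\|_2\le C\Big(N_{j_0}^{-S}R_4^{4\tau}(1+i)^{\tau/2}\,2^{-di(S-3\tau/2)}\Big)^{1/(1+4\tau)}+2n^{-c}\rho_n .$$

The first terms are summable in $i$ because $S>3\tau/2$. The second terms sum to $o(\rho_n)$ because $j_n=O(\ln n)$. Adding $\|P_{j_0}f_0\|_2$ and the tail in (24) proves (22). □

*Proof of Theorem 2* Take $j_0=j_\theta$ and $t=\ln(3/\alpha)$. Then $R_2\asymp\rho_n$ and $R_4\asymp n^{-h(3\nu/8)}$. The second term in (22) is of order $\rho_nn^{-\Phi(\gamma)/(1+4\tau)}$, which is at most $\rho_n$ by Lemma 1. So, for $c$ large, the test makes no error on the event of Lemma 3 when $f_0=0$ or $f_0\in\mathcal F(c\rho_n)$. That event fails with probability at most

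$$e^{-t}\{1+(1-e^{-1})^{-1}\}+o(1),$$

which is less than $\alpha$ for large $n$. □

*Proof of Theorem 3* Let $t=2\ln\ln n$. By part 1 of Lemma 3,

$$e_0(\phi_n^a)\le3j_n/\ln^2n+C2^{-d\sqrt{\ln n}/4}\to0 .$$

For large $n$ the maximum defining $\phi_n^a$ includes $j_0=j_\theta$. Compared with $t=1$, both $R_2$ and $R_4$ grow by a factor of at most $t^{1/4}$. So the right-hand side of (22) is at most $C\rho_nt^{1/4}$, and the event of Lemma 3 has probability tending to one. This proves the first assertion on the power.

If $\beta_1\ge\gamma_1$, then $\gamma=\gamma_1$ and $3\nu/8>\nu/4\ge1/2-\beta_1$. Let

$$x=\frac{1+2\tau}{4S+1-2\tau}\in(0,1),$$

and take the largest $j_0$ with $N_{j_0}\le n^\nu t^{-x}$. Then $R_2\le C\rho_nt^{(1-x)/4}$, and $R_4=t^{1/8}N_{j_0}^{3/8}n^{-1/2}$ for large $n$. Since $\Phi(\gamma)=0$, the second term in (22) is of order

$$\rho_n\,t^{\{Sx+\tau(1-3x)/2\}/(1+4\tau)}=\rho_n\,t^{(1-x)/4}.$$

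Finally, $(1-x)/4=(S-\tau)/(4S+1-2\tau)=s'/(4s''+d)$. □

## References

Abramovich, F., De Feis, I., Sapatinas, T. (2009). Optimal testing for additivity in multiple nonparametric regression. *Annals of the Institute of Statistical Mathematics*, *61*, 691–714.

Barry, D. (1993). Testing for additivity of a regression function. *Annals of Statistics*, *21*, 235–254.

Cho, Y., Liu, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.

Comminges, L., Dalalyan, A. (2013). Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. *Electronic Journal of Statistics*, *7*, 146–190.

De Boi, I., Van Soom, M. (2026). What can a Gaussian process design test? arXiv:2610.10122.

DeVore, R. A., Popov, V. A. (1988). Interpolation of Besov spaces. *Transactions of the American Mathematical Society*, *305*, 397–414.

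Diliberto, S. P., Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics*, *1*, 195–210.

Eubank, R. L., Hart, J. D., Simpson, D. G., Stefanski, L. A. (1995). Testing for additivity in nonparametric regression. *Annals of Statistics*, *23*, 1896–1920.

Gao, Z., Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.

Härdle, W., Sperlich, S., Spokoiny, V. (2001). Structural tests in additive regression. *Journal of the American Statistical Association*, *96*, 1333–1347.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives: I, II, III. *Mathematical Methods of Statistics*, *2*, 85–114, 171–189, 249–268.

Ingster, Yu. I., Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. *Mathematical Methods of Statistics*, *18*, 241–269.

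Kania, L., Manole, T., Wasserman, L., Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, *113*, 221–253.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society*, *40*, 837–842.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, *2*, 335–421.

Shen, Y., Gao, C., Witten, D., Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, *48*, 3589–3618.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics*, *24*, 2477–2498.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*, 389–434.

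van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.
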